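\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\that}{\widehat{\tau}}
\newcommand{\Q}{{\bm Q}}
\newcommand{\G}{{\bm\Gamma}}
\newcommand{\A}{{\bm A}}
\newcommand{\B}{{\bm B}}
\newcommand{\D}{{\bm D}}
\newcommand{\X}{{\bm X}}
\newcommand{\I}{{\bm I}}
\newcommand{\Qs}{{\bm Q}_{\mathrm{strict}}}

\title{Optimal Strategies for Randomized Experiments on Correlated Units:
A Godambe--Joshi Bound and Its Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint choice of an assignment mechanism and an estimator of
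treatment contrasts, when the estimator must be unbiased for every finite
population. Precision is judged by the total variance over the randomization
and a superpopulation model. In the model, the outcomes have a known positive
definite covariance matrix, arbitrary across units but the same for all
assignments. A semidefinite program gives a lower bound of Godambe--Joshi type.
It applies to all linear strategies and, under normality, also to nonlinear
estimators and outcome-adaptive mechanisms. When the model means are known,
explicit strategies come within a factor $\pi/2$ of the bound for one contrast,
and within $8\pi/9$ for any set of contrasts, whatever the numbers of units and
treatments. For every set of contrasts, we characterize the least factor that is
valid for all covariance matrices. For two treatments, approximating the optimum
within a factor below $\pi/2$ is NP-hard. When the treatment means are unknown,
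a calibrated strategy remains exactly unbiased, and we find the sharp asymptotic
factor under a diffuseness condition on the model. It is again $\pi/2$ for one
contrast, but grows like $k/(2\log k)$ for a complete orthonormal set of
contrasts among $k$ treatments.
\end{abstract}

\section{Introduction}

Finite population sampling has a well-established way of using a model without
depending on it. One insists on unbiasedness under the sampling design, and uses
the model only to choose among the unbiased strategies, a strategy being a
design together with an estimator. For independent units, \citet{GJ} gave a
lower bound on the model-expected variance, and a difference estimator attains
it \citep{CSW}. For correlated units, \citet{MS} found the best linear unbiased
estimator under a given design. This reduces the choice of strategy to an
optimization with one variable for each possible sample.

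In experiments, correlation among the units is the main reason for restricting
the randomization. Blocks, covariates, and spatial or temporal trends can all be
expressed through it. Optimal design theory for correlated observations
\citep[e.g.,][]{KW} exploits such structure, but its estimators rely on the
model for their unbiasedness. \citet{MDR}, hereafter MDR, developed Neymanian
inference for general assignment mechanisms and general linear unbiased
estimators. In their concluding section, they asked for the combination of
mechanism and estimators with the least model-expected total variance for the
contrasts of interest.

Most later work fixes the estimator and optimizes the mechanism.
\citet{Kallus}, \citet{GSW}, \citet{GLT} and \citet{Thi} use the difference in
means or the Horvitz--Thompson estimator, and the last two generate assignments
by thresholding a normal vector. Fixing the weights in this way can cost an
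unbounded factor, as Example 1 below shows. Closest to the present work,
\citet{Bhat} maximize the precision of least squares in a two-treatment linear
model to within a factor $\pi/2$. That estimator is in general biased for the
average effect when effects vary across units. \citet{BHM} obtain the same
factor for an approximate worst-case variance in spillover experiments. Joint
optimization of design and estimator has been studied under minimax criteria,
for bounded outcomes by \citet{SDT} and \citet{Hull} and under interference by
\citet{KA}. These results do not address MDR's question for an arbitrary
covariance matrix.

\medskip

This article answers the question, up to constants that are shown to be sharp,
for models in which the covariance matrix of the observed outcomes does not
depend on the assignment. The answer uses the matrices $\Q$ that MDR introduced
for a different purpose, namely variance estimation. After a slight enlargement
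of their class, every linear unbiased strategy determines such a matrix.
Conversely, every such matrix can be converted into an exactly unbiased
strategy, with a fixed proportional loss. The conversion draws correlated normal
vectors and uses them both to assign the treatments and to weight the outcomes.
With known model means, the loss is a factor $\pi/2$ for one contrast and at
most $8\pi/9<2.8$ for any set of contrasts. With unknown treatment means, and
along sequences of models satisfying a diffuseness condition, the sharp
asymptotic factor is a second constant. The two constants agree for one
contrast, but the second is unbounded in the number of treatments.

Several tools are borrowed from combinatorial optimization. Rounding by normal
vectors is due to \citet{GW} and, for several classes, \citet{FJ}. Our factor
$\pi/2$ is a dual form of the little Grothendieck inequality
\citep{Rietz,Nesterov}. The role of Gaussian first moments of partitions, the
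three-sector partition of the plane, and the use of a discretized sphere as a
worst case for several classes come from the kernel clustering work of
\citet{KN09,KN13}. What is added here is the link with unbiased strategies,
constructions that satisfy the unbiasedness equation of every unit and treatment
exactly, and the analysis of unknown means.

Section \ref{s:setup} describes the strategies and the model. Section
\ref{s:gauss} gives the conversion from matrices to strategies. Section
\ref{s:bound} contains the lower bound, its sharp constant and the hardness
result, and Section \ref{s:unknown} treats unknown means. Examples and a
discussion follow in Sections \ref{s:examples} and \ref{s:discussion}. The
longer proofs are in the Appendix.

\section{Potential outcomes, strategies and the model} \label{s:setup}

There are $N\ge2$ units and a set $Z$ of $k\ge 2$ treatments. Unit $i$ has
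potential outcome $Y_i(z)$ under treatment $z$, and $\bar Y(z)$ is the average
of these over the units. The estimand is a vector of $m$ contrasts,
\[
\bar\tau=\sum_{z\in Z}g(z)\bar Y(z),
\]
where the vectors $g(z)\in\mathbb R^m$ sum to zero and are not all zero. Put
$L=\sum_z\|g(z)\|$. Norms of vectors and matrices are Euclidean, primes denote
transposes, and $\ind$ is the indicator function. We call $g$ a \emph{complete
orthonormal set} if $m=k-1$ and $\sum_z g(z)g(z)'=\I$. An example is the set of
all normalized main effects and interactions in a factorial experiment.

\subsection{Strategies}

A mechanism may use a random seed $\omega$, and may assign the units one at a
time, choosing the next unit and its treatment in the light of the outcomes
already seen. Let $w=(w_1,\ldots,w_N)\in Z^N$ be the resulting assignment. A
\emph{strategy} is such a mechanism together with a measurable estimator $\that$
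such that $E\that=\bar\tau$ for every table of real potential outcomes. Its
total sampling variance is $V(\that)=E\|\that-\bar\tau\|^2$.

A strategy is \emph{linear} if the assignment does not use the outcomes and
$\that=a+\sum_i b_iY_i(w_i)$, where $a,b_i\in\mathbb R^m$ depend only on
$\omega$. Unbiasedness then means that $Ea=0$ and
\begin{equation}
E\{b_i\ind(w_i=z)\}=g(z)/N,\qquad i=1,\ldots,N,\ z\in Z. \label{eq:unb}
\end{equation}
Replacing $a$ and the $b_i$ by their conditional expectations given $w$
preserves unbiasedness and cannot increase the variance. For one contrast with
no $g(z)$ equal to zero, the result is an estimator of the form used by MDR. In
general our class is larger, since $b_i$ need not be a multiple of $g(w_i)$. We
also permit empty treatment groups, although these do not occur in the
strategies constructed in Section \ref{s:unknown}.

\subsection{The superpopulation model and the criterion}

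Write $E_M$ for model expectation, and let $\mu_i(z)=E_MY_i(z)$ and
$\theta=E_M\bar\tau$. We assume throughout that, for a known positive definite
matrix $\G$,
\begin{equation}
(Y_1(w_1),\ldots,Y_N(w_N))'\ \text{ has covariance matrix $\G$ for every fixed }
w\in Z^N. \label{eq:model}
\end{equation}
This is the usual model of correlated errors. It does not specify the covariance
between two potential outcomes of the same unit, and so does not require
additivity. The model is called \emph{normal} if each vector in (\ref{eq:model})
is normally distributed. The \emph{risk} of a strategy is
\begin{equation}
E_ME\|\that-\theta\|^2=E_MV(\that)+E_M\|\bar\tau-\theta\|^2. \label{eq:risk}
\end{equation}
The last term is the same for all strategies, so the risk and the model-expected
total variance have the same minimizers. The two criteria are equal when
$Y_i(z)-\mu_i(z)$ does not depend on $z$.

In Sections \ref{s:gauss} and \ref{s:bound} the $\mu_i(z)$ are known. Let
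$R(\G)$ be the infimum of the risk over \emph{all} strategies under the normal
model. The risk of a linear strategy depends only on the means and $\G$. Hence
lower bounds on $R(\G)$ apply to linear strategies without normality. The
strategies we construct are linear, so their risks do not depend on normality
either.

\section{From a matrix $\Q$ to an unbiased strategy} \label{s:gauss}

Let $\mathbb Q_+$ be the class of positive semidefinite (psd) matrices
$\Q=(q_{ij})$ of order $N$ with $q_{ii}\ge 1/N^2$ for all $i$. Let $\mathbb Q_0$
consist of the members of $\mathbb Q_+$ whose rows sum to zero. MDR's class is
the part of $\mathbb Q_0$ on which every $q_{ii}$ equals $1/N^2$. It contains
$\Qs=(\I-{\bm J}/N)/\{N(N-1)\}$, where ${\bm J}$ is the matrix of ones.

\subsection{Rules and their costs}

We first describe how one unit receives its treatment and its weight.

\begin{definition}
A \emph{rule} for $g$ consists of a standard normal vector $\xi$ of some
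dimension $n$, a square integrable random $m\times n$ matrix $\A$ independent of
$\xi$, and a random treatment $v$, which may depend on both, such that
\begin{equation}
E\{\A\xi\,\ind(v=z)\}=g(z),\qquad z\in Z. \label{eq:rule}
\end{equation}
Its \emph{cost} is $\kappa=E\|\A\|^2/L^2$. The rule is \emph{simple} if $\A$ is
not random. Let $K(g)$ be the infimum of the cost over all rules, and $K_0(g)$
the infimum over simple rules.
\end{definition}

By (\ref{eq:rule}), $L\le E\|\A\xi\|$, so every cost is at least one. Simple
rules always exist. Take $n=m$ and $Pr(v=z\mid\xi)=1/k+c\,g(z)'{\rm sign}(\xi)$
for a small $c>0$, with the sign taken coordinatewise, and let
$\A=c^{-1}\sqrt{\pi/2}\,\I$. Three better rules will be used.

\medskip
\noindent\textbf{Sign rule} (one contrast). Take $n=1$ and $\A=L\sqrt{\pi/2}$.
Choose $v$ among the treatments for which $g(z)$ has the sign of $\xi$, with
probabilities $2|g(z)|/L$.

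\medskip
\noindent\textbf{Three-sector rule} (any contrasts). Let $t_1,t_2,t_3$ be unit
vectors in the plane with zero sum. Draw treatments $z_1,z_2,z_3$ independently,
with probabilities $\|g(z)\|/L$. Let $v=z_j$, where $j$ maximizes $t_j'\xi$, and
let
\[
\A=L\sqrt{\frac{8\pi}{27}}\sum_{j=1}^3\frac{g(z_j)}{\|g(z_j)\|}\,t_j'.
\]

\noindent\textbf{Simplex rule} (a complete orthonormal set). Take $n=k-1$, let
$v$ maximize $g(z)'\xi$, and let $\A=\{(k-1)/M_k\}\I$. Here $M_k$ is the
expected maximum of $k$ independent standard normal variables.

\begin{proposition} \label{prop:const}
These are rules, with costs $\pi/2$, $8\pi/9$ and $(k-1)^2/(kM_k^2)$
respectively. Moreover:
\begin{enumerate}
\item[(a)] For one contrast, $K(g)=K_0(g)=\pi/2$.
\item[(b)] For every $g$, $K(g)\le 8\pi/9$.
\item[(c)] For a complete orthonormal set with $k\ge3$,
\[
K(g)=\frac{8\pi}{9}\Big(1-\frac1k\Big),\qquad K_0(g)=\frac{(k-1)^2}{kM_k^2}.
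\]
\end{enumerate}
\end{proposition}

The two lower bounds in (c) rest on the propeller theorem
\citep{OpenAI,Heilman} and the simplex mean width theorem \citep{Mulgund}. Both
are stated in the Appendix, and are used for nothing else. Table \ref{tab} gives
some values. Since $M_k^2\sim2\log k$, the second constant grows like
$k/(2\log k)$.

\begin{table}[ht]
\centering
\caption{The two constants for a complete orthonormal set of contrasts}
\label{tab}
\begin{tabular}{c|ccccc}
\hline
$k$ & 2 & 3 & 4 & 8 & 16\\ \hline
$K(g)$ & 1.57 & 1.86 & 2.09 & 2.44 & 2.62\\
$K_0(g)$ & 1.57 & 1.86 & 2.12 & 3.02 & 4.51\\ \hline
\end{tabular}
\end{table}

\subsection{Gaussian strategies} \label{ss:strategy}

Fix a rule and $\Q\in\mathbb Q_+$, and put $\sigma_i=\sqrt{q_{ii}}\ge1/N$. The
associated \emph{Gaussian strategy} has three steps.
\begin{enumerate}
\item[(i)] Draw $\A$. Independently, draw jointly normal vectors
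$\xi_1,\ldots,\xi_N$ with mean zero and
$E(\xi_i\xi_j')=\{q_{ij}/(\sigma_i\sigma_j)\}\I$.
\item[(ii)] Given these, assign the units independently. With probability
$1/(N\sigma_i)$, draw $w_i$ from the conditional distribution of $v$ given $\A$
and $\xi=\xi_i$. Otherwise draw $w_i$ uniformly from $Z$.
\item[(iii)] With $b_i=\sigma_i\A\xi_i$, use
$\that=\theta+\sum_ib_i\{Y_i(w_i)-\mu_i(w_i)\}$.
\end{enumerate}
For two treatments and $\Q$ in MDR's class, one draws a normal vector with
covariance matrix $\Q$. Its signs give the assignment, and a fixed multiple of
the vector itself gives the weights.

\begin{theorem} \label{thm:Q}
\begin{enumerate}
\item[(1)] For any linear strategy with square integrable weights, there is a
$\Q\in\mathbb Q_+$ such that $E(b_i'b_j)=L^2q_{ij}$ for all $i,j$.
\item[(2)] For any $\Q\in\mathbb Q_+$ and any rule of cost $\kappa$, the
Gaussian strategy is unbiased for every table of potential outcomes, and
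$E(b_i'b_j)=\kappa L^2q_{ij}$ for all $i,j$. Under (\ref{eq:model}) with known
means, its risk is $\kappa L^2\tr(\G\Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix with elements $E(b_i'b_j)$ is psd, and (\ref{eq:unb}) gives
$L/N\le E\|b_i\|\le(E\|b_i\|^2)^{1/2}$. This proves (1). In step (ii), the
uniform draw contributes nothing to $E\{b_i\ind(w_i=z)\}$, because $Eb_i=0$. The
other draw contributes $\sigma_ig(z)/(N\sigma_i)$ by (\ref{eq:rule}). Thus
(\ref{eq:unb}) holds, and $E\sum_ib_i\mu_i(w_i)=\theta$. Finally,
$E(b_i'b_j)=q_{ij}E\|\A\|^2$, and the risk is
$\sum_{i,j}\Gamma_{ij}E(b_i'b_j)$.
\end{proof}

\begin{remark}
The identities for $E(b_i'b_j)$ do not involve the model. If
$Y_i(z)=\mu_i(z)+u_i$, the Gaussian strategy has variance exactly
$\kappa L^2u'\Q u$. Hence every linear strategy with an estimator of the form in
(iii) is matched by a Gaussian strategy, up to the factor $\kappa$, for all $u$
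at once. In particular, the largest variance over any bounded set of vectors $u$
can be minimized to within this factor by a convex optimization over
$\mathbb Q_+$. If $\Q x=0$ for a covariate $x$, then $\sum_ib_ix_i=0$ almost
surely.
\end{remark}

\section{A lower bound: how nearly can it be attained?} \label{s:bound}

We begin with an exact expression for the optimal risk. For an array $d$ of
vectors $d_i(z)\in\mathbb R^m$ and an assignment $w$, let $\D_w$ be the
$N\times m$ matrix with rows $d_i(w_i)'$.

\begin{proposition} \label{prop:exact}
Under the normal model with known means,
\begin{equation}
R(\G)=\sup_d\Big\{\frac2N\sum_{i,z}g(z)'d_i(z)
-\max_{w\in Z^N}\tr(\D_w'\G^{-1}\D_w)\Big\}, \label{eq:exact}
\end{equation}
and this risk is attained by a linear strategy.
\end{proposition}

Thus neither nonlinear estimation nor adaptation to the outcomes helps. The
attaining estimator is the analogue of the one in \citet{MS}. As in their work,
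the solution involves exponentially many assignments. A tractable substitute is
\begin{equation}
\psi(\G)=\min_{\Q\in\mathbb Q_+}\tr(\G\Q)
=\frac1{N^2}\max\{\tr{\bm\Delta}:\ {\bm\Delta}\text{ diagonal},\
{\bm\Delta}\text{ and }\G-{\bm\Delta}\text{ psd}\}. \label{eq:psi}
\end{equation}
The two expressions are dual semidefinite programs, and both are strictly
feasible. The second is the problem of constrained minimum trace factor analysis
\citep{BW}. It measures the largest part of the variation that can be attributed
to uncorrelated unit errors.

\begin{theorem} \label{thm:main}
Under (\ref{eq:model}) with known means, for every $N$, $g$ and $\G$,
\begin{equation}
L^2\psi(\G)\le R(\G)\le K(g)L^2\psi(\G). \label{eq:main}
\end{equation}
For every $g$, both constants are best possible. The first inequality is an
equality for diagonal $\G$, and the supremum of $R(\G)/\{L^2\psi(\G)\}$ over all
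$N$ and $\G$ equals $K(g)$.
\end{theorem}

\begin{remark} \label{rem:main}
We note three consequences.
\begin{enumerate}
\item[(i)] For diagonal $\G$, the lower bound is the Godambe--Joshi bound under
optimal allocation, expressed on the scale of (\ref{eq:risk}). The same formula
holds for correlated units once $\G$ is replaced by the optimal $\bm\Delta$ in
(\ref{eq:psi}). Up to the factor $K(g)$, all the remaining variation can be
eliminated without giving up unbiasedness.
\item[(ii)] Solve (\ref{eq:psi}), and apply the sign rule for one contrast or
the three-sector rule in general. The resulting strategy has risk at most
$\pi/2$, respectively $8\pi/9$, times $R(\G)$. Its computation takes polynomial
time, up to the numerical tolerance of the semidefinite program.
\item[(iii)] Suppose $Y_i(z)=\mu_i(z)+U_i+e_i(z)$, where the $e_i(z)$ have
variance $\nu_i$ and are uncorrelated with each other and with the $U_j$. The
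last term of (\ref{eq:risk}) is then $N^{-2}\sum_z\|g(z)\|^2\sum_i\nu_i$. This
is at most $L^2\psi(\G)/2$, by (\ref{eq:psi}) and $\|g(z)\|\le L/2$. So a rule
of cost $\kappa$ is within a factor $2\kappa-1$ of optimal for $E_MV(\that)$
itself.
\end{enumerate}
\end{remark}

The next result shows that, for two treatments, no other efficiently computable
bound has a better guarantee unless P $=$ NP.

\begin{theorem} \label{thm:hard}
For the difference of two treatments and any fixed $c\in[1,\pi/2)$, it is
NP-hard to compute from $\G$ a number in the interval $[R(\G),cR(\G)]$.
\end{theorem}

\section{Unknown treatment means} \label{s:unknown}

A Gaussian strategy stays unbiased when the $\mu_i(z)$ are guessed wrongly, but
its variance can grow with the error in the guess. We now take
$\mu_i(z)=\alpha(z)$, with $\alpha$ entirely unknown. Any further known part of
the means can be subtracted beforehand. Let $R_0(\G)$ be the infimum over all
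strategies of the supremum over $\alpha$ of the risk, under the normal model.
Put
\[
\psi_0(\G)=\min_{\Q\in\mathbb Q_0}\tr(\G\Q).
\]

\subsection{Calibration without bias}

The variance of a linear estimator is free of $\alpha$ if the weights are
\emph{calibrated}, meaning that those in group $z$ always sum to $g(z)$.
Rescaling the Gaussian weights to achieve this would in general introduce bias.
We use a small completely randomized subsample instead, in the spirit of
\citet{Mickey}.

Take $\Q\in\mathbb Q_0$ and an integer $r\ge1$ with $\eta=kr/N<1$. Carry out
steps (i) and (ii) of Section \ref{ss:strategy}. Independently, choose disjoint
sets $S(z)$, $z\in Z$, of $r$ units each, completely at random, and reassign the
units in $S(z)$ to treatment $z$. Let $w$ denote the final assignment, and put
$b_i=\sigma_i\A\xi_i/(1-\eta)$ for all units, including the reassigned ones. The
\emph{calibrated Gaussian strategy} uses
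\begin{equation}
\that=\sum_ib_iY_i(w_i)+\sum_zh(z)\bar Y_S(z),\qquad
h(z)=g(z)-\sum_ib_i\ind(w_i=z), \label{eq:cal}
\end{equation}
where $\bar Y_S(z)$ is the mean observed outcome in $S(z)$. We consider two
cases.
\begin{enumerate}
\item[(A)] The rule is simple. Let $\lambda=\lambda_{\max}(\Q)$, the largest
eigenvalue of $\Q$.
\item[(B)] The rule is arbitrary, $\Q$ is block diagonal, and $\A$ is drawn
independently for each block. Let $\lambda$ be the largest trace of a block.
\end{enumerate}

\begin{theorem} \label{thm:cal}
In either case, the estimator (\ref{eq:cal}) is calibrated and is unbiased for
every table of potential outcomes. For any decomposition
$Y_i(z)=\alpha(z)+u_i+e_i(z)$ of the table,
\begin{equation}
\sqrt{V(\that)}\le\frac{L\sqrt\kappa}{1-\eta}
\Bigg\{\sqrt{u'\Q u}+k\sqrt{\frac{N\lambda}{\eta}\,u'\Qs u}
+3\sqrt{\lambda\sum_{i,z}e_i(z)^2}\Bigg\}. \label{eq:calvar}
\end{equation}
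\end{theorem}

No model enters (\ref{eq:calvar}). The second term is the price of calibration,
and the third bounds the effect of nonadditivity. In case (A), both are governed
by $\lambda_{\max}(\Q)$, which is also MDR's criterion for the bias of a
variance estimator.

\subsection{The sharp asymptotic constant}

\begin{definition}
A sequence of covariance matrices $\G$, of orders $N\to\infty$, is
\emph{diffuse} if there are matrices $\Q\in\mathbb Q_0$ such that
\[
\frac{\tr(\G\Q)}{\psi_0(\G)}\to1,\qquad
\delta_N:=N\lambda_{\max}(\Q)\,\frac{\tr(\G\Qs)}{\psi_0(\G)}\to0.
\]
\end{definition}

For $\Q$ in MDR's class, $N\lambda_{\max}(\Q)$ is the share of the trace carried
by the largest eigenvalue. If the ratio $\tr(\G\Qs)/\psi_0(\G)$ is bounded, it
therefore suffices that some nearly optimal $\Q$ in that class has no dominant
eigenvalue.

\begin{theorem} \label{thm:unknown}
Fix $g$, and suppose that (\ref{eq:model}) holds with unknown treatment means.
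\begin{enumerate}
\item[(1)] For every $N$ and $\G$, $R_0(\G)\ge L^2\psi_0(\G)$.
\item[(2)] Along every diffuse sequence, there are calibrated Gaussian
strategies whose risk is at most $\{K_0(g)+o(1)\}L^2\psi_0(\G)$, uniformly in
$\alpha$.
\item[(3)] Along some diffuse sequence,
$R_0(\G)/\{L^2\psi_0(\G)\}\to K_0(g)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The difference between $K$ and $K_0$ has a simple explanation. With known means,
a realization of the experiment may concentrate on three treatments, and
randomizing the choice of these three restores unbiasedness. With unknown means,
every realization must be informative about all the contrasts. Case (B) is
intermediate, because different blocks can use different triples.

Some condition is needed in part (2). Take a complete orthonormal set with
$k\ge3$, and let $\G=\I-(1-\epsilon)xx'/N$ with $0<\epsilon<1$, where $x$ has
equally many elements $1$ and $-1$. Then $\psi_0(\G)\le\epsilon/N$. A calibrated
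matrix of weights has $k-1$ singular values of size at least $N^{-1/2}$, so
(\ref{eq:blue}) in the Appendix gives $R_0(\G)\ge(k-2)/N$.
\end{remark}

\section{Three examples} \label{s:examples}

\noindent\textbf{Example 1: Strata.} Let $\G$ be the sum of $\nu\I$ and the
covariance matrix of random stratum effects, with at least two units in each
stratum. MDR's matrix $\Q_{\rm strat}$ is block diagonal with zero row sums and
diagonal elements $1/N^2$, so $\tr(\G\Q_{\rm strat})=\nu/N$. Taking
${\bm\Delta}=\nu\I$ in (\ref{eq:psi}) shows that $\psi=\psi_0=\nu/N$.

Consider the difference of two treatments, for which $L=2$. The sign rule has
risk $2\pi\nu/N$. Suppose the strata have three units each, with uncorrelated
effects of variance $s$. If every assignment probability is $1/2$, the
Horvitz--Thompson weights are $\pm2/N$ and cannot cancel within a stratum. The
risk is then at least $4s/(3N)$, however the mechanism is optimized. The ratio
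to $R(\G)$ is unbounded as $s$ grows.

\bigskip

\noindent\textbf{Example 2: Many covariates.} Let $\G=\nu\I+s\X\X'$, where $\X$
has rank $p<N$ and includes the constant. Suppose that the hat matrix $\bm H$ of
$\X$ has constant diagonal. Then $\Q=(\I-{\bm H})/\{N(N-p)\}$ is in MDR's class,
and again $\psi=\psi_0=\nu/N$. For two treatments, the sign rule balances all
$p$ covariates exactly and has risk $2\pi\nu/N$, whatever $p$ and $s$ may be.

Under complete randomization with equal groups, apply (\ref{eq:info}) of the
Appendix with $d_i(z)$ a common multiple of $g(z)$. Under normality, this bounds
the risk of every unbiased estimator from below by a quantity that tends to
$4\nu(N-1)/\{N(N-p)\}$ as $s\to\infty$. For $p=0.9N$, the comparison is between
about $6.3\nu/N$ and $40\nu/N$. \citet{Bhat} found gains of this kind for least
squares. They are thus available with exact unbiasedness under arbitrary
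heterogeneity. The sequence is diffuse if $\tr(\G)/N=o\{\nu(N-p)\}$.

\bigskip

\noindent\textbf{Example 3: Units along a line.} Let
$\Gamma_{ij}=(2\pi)^{-1}\int_{-\pi}^\pi\cos\{(i-j)x\}f(x)\,dx$, where $f$ is
even, continuous and positive. Then $\psi\ge(\min f)/N$. Divide the units into
consecutive blocks of length $\ell$, where $\ell$ divides $N$, $\ell\to\infty$
and $\ell/N\to0$. Choose multiples $x_\ell\in(0,\pi]$ of $2\pi/\ell$ that tend
to a minimizer of $f$. Put $q_{ij}=N^{-2}\cos\{(i-j)x_\ell\}$ within blocks, and
$q_{ij}=0$ otherwise.

Then $\Q\in\mathbb Q_0$, and $N\tr(\G\Q)$ is a Fej\'er mean of $f$ at $x_\ell$,
which tends to $\min f$. Case (B) applies, with $N\lambda=\ell/N\to0$. Let
$\eta\to0$ sufficiently slowly in (\ref{eq:calvar}). For any fixed set of
contrasts, the three-sector rule is then within a factor $8\pi/9+o(1)$ of
optimal, even with unknown treatment means.

\section{Discussion} \label{s:discussion}

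Under (\ref{eq:model}), the search over all mechanisms and all unbiased
estimators reduces to the minimization of $\tr(\G\Q)$. The loss is at most
$K(g)$ with known means, and asymptotically at most $K_0(g)$ with unknown means
in diffuse models. Neither constant can be improved. MDR proposed the same
objective for choosing a variance estimator with small average bias, with $\G$
replaced by the second moment matrix of the unit-level contrasts. The two
problems in their concluding section therefore lead to essentially the same
semidefinite program.

If $r\ge2$, the mechanism of Section \ref{s:unknown} has positive second-order
assignment probabilities. For one contrast with no zero coefficient, and after
the weights are averaged given $w$, Theorem 2 of MDR supplies a conservative
variance estimator that is unbiased under strict additivity. We have not studied
its stability, or normal approximations for $\that$. Two other questions remain
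open. One is the treatment of models in which the covariance matrix changes with
the assignment. The other is whether Theorem \ref{thm:hard} holds for every $g$,
with $K(g)$ in place of $\pi/2$.

\section*{Appendix}

Known means can be subtracted from the outcomes, with $\theta$ added back to the
estimator. We therefore take them to be zero.

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:const}}

\medskip\noindent
For the sign rule, (\ref{eq:rule}) follows from
$E\{\xi\ind(\xi>0)\}=(2\pi)^{-1/2}$, and the cost is $\pi/2$. For any rule with
$m=1$, we have $L\le E|\A\xi|=\sqrt{2/\pi}\,E\|\A\|$, so the cost is at least
$\pi/2$. This proves (a).

Let $C_j$ be the sector of the plane on which $t_j'\xi$ is largest. Integration
in polar coordinates gives $E\{\xi\ind(\xi\in C_j)\}=\rho t_j$, with
$\rho^2=3/(8\pi)$. In the three-sector rule, the vectors $g(z_j)/\|g(z_j)\|$ are
independent with mean zero, and the scalar in front of the sum is $L/(3\rho)$.
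Terms involving two different indices therefore vanish, and
\[
E\{\A\xi\ind(v=z)\}=\frac{L}{3\rho}\cdot3\rho\cdot\frac{g(z)}{L}=g(z),\qquad
E\|\A\|^2=\frac{3L^2}{9\rho^2}=\frac{8\pi}{9}L^2.
\]
This proves (b).

For a complete orthonormal set, $g(z)'g(z^*)=\ind(z=z^*)-1/k$ and $L^2=k(k-1)$.
Modify the three-sector rule by drawing $z_1,z_2,z_3$ uniformly without
replacement and taking $\A=c\sum_jg(z_j)t_j'$. Then $\|\A\|^2=3c^2$. For
$l\ne j$, we have $E\{g(z_l)\mid z_j=z\}=-g(z)/(k-1)$ and $t_l't_j=-1/2$. Hence
\[
E\{\A\xi\ind(v=z)\}=\frac{3c\rho}{k}\Big(1+\frac1{k-1}\Big)g(z).
\]
The choice $c=(k-1)/(3\rho)$ gives a rule of cost $(8\pi/9)(1-1/k)$.

The propeller theorem states that, for every finite measurable partition
$\{C_z\}$ of a Euclidean space,
$\sum_z\|E\{\xi\ind(\xi\in C_z)\}\|^2\le9/(8\pi)$. It was conjectured by
\citet{KN09} and proved in \citet{OpenAI}; see also
\citet[Theorem 1.1]{Heilman}. It extends to randomized partitions, since the
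randomization can be generated by one more normal coordinate. For any rule, put
$m_z=E\{\xi\ind(v=z)\mid\A\}$. These vectors sum to zero, so
$\|\sum_zm_zg(z)'\|^2=\sum_z\|m_z\|^2\le9/(8\pi)$. Consequently,
\[
k-1=\sum_z\|g(z)\|^2=E\sum_zg(z)'\A m_z\le\{9/(8\pi)\}^{1/2}E\|\A\|,
\]
which gives the value of $K(g)$ in (c).

In the simplex rule, the variables $g(z)'\xi$ are distributed as the deviations
of $k$ independent standard normal variables from their average. Thus
$E\{g(v)'\xi\}=M_k$. By permutation symmetry, $E\{\xi\ind(v=z)\}$ is a common
multiple of $g(z)$, and the multiple must be $M_k/(k-1)$. This verifies
(\ref{eq:rule}) and the stated cost.

Conversely, take any simple rule and put $c_z=\A'g(z)$. Then
$\sum_z\|c_z\|^2=\|\A\|^2$ and $E\{c_z'\xi\ind(v=z)\}=1-1/k$, so $c_z\ne0$. By
\citet[Corollary 2.7]{Mulgund}, the expected maximum of $k$ jointly normal
variables with mean zero and variance at most one is at most
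$\{k/(k-1)\}^{1/2}M_k$. Therefore
\[
\Big(1-\frac1k\Big)\sum_z\frac1{\|c_z\|}=E\frac{c_v'\xi}{\|c_v\|}
\le\Big(\frac{k}{k-1}\Big)^{1/2}M_k.
\]
H\"older's inequality gives $k^3\le(\sum_z\|c_z\|^2)(\sum_z\|c_z\|^{-1})^2$.
Hence $\|\A\|^2\ge(k-1)^3/M_k^2$, which completes (c).

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:exact}}

\medskip\noindent
Fix a strategy with finite risk. For $y\in\mathbb R^N$, let $w(\omega,y)$ be the
assignment produced when unit $i$ responds with $y_i$ to every treatment. For an
arbitrary table, write $Y_w=(Y_i(w_i))_{i\le N}$. By induction over the steps of
the mechanism, the realized assignment equals $w$ if and only if
$w(\omega,Y_w)=w$. Suppose that the table is independent of $\omega$, and that
each $Y_w$ is normal with mean $\beta_w$ and covariance matrix $\G$. Summing
over $w$ shows that, given $\omega$, the observed outcomes have density
\begin{equation}
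y\mapsto\phi_\G(y-\beta_{w(\omega,y)}), \label{eq:density}
\end{equation}
where $\phi_\G$ is the $N(0,\G)$ density. In particular, the risk is
$E\|\that(\omega,U)\|^2$, where $U\sim N(0,\G)$ is independent of $\omega$.

Apply (\ref{eq:density}) to the tables $Y_i(z)=U_i+d_i(z)'t$, for
$t\in\mathbb R^m$. Put $\D=\D_{w(\omega,U)}$ and $T=\D'\G^{-1}U$. The likelihood
ratio with respect to $t=0$ is $\Lambda_t=\exp(t'T-t'\D'\G^{-1}\D t/2)$.
Unbiasedness and Fubini's theorem give
\[
E(\that\Lambda_t)=\frac1N\sum_{i,z}g(z)d_i(z)'t,\qquad E\Lambda_t=1.
\]
The matrix $\D$ takes finitely many values. So, for $\|t\|\le1$, $\Lambda_t$ and
its first two derivatives are bounded by $Ce^{C\|U\|}$ for some $C$, and we may
differentiate under the expectations. Differentiate the first identity once and
the second twice at $t=0$, and take traces. This yields
$E(\that'T)=N^{-1}\sum_{i,z}g(z)'d_i(z)$ and $E\|T\|^2=E\tr(\D'\G^{-1}\D)$. From
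$E\|\that-T\|^2\ge0$,
\begin{equation}
E\|\that\|^2\ge\frac2N\sum_{i,z}g(z)'d_i(z)-E\tr(\D'\G^{-1}\D). \label{eq:info}
\end{equation}
Thus $R(\G)$ is at least the right side of (\ref{eq:exact}).

For a distribution $p$ on $Z^N$, let $\Phi(p,d)$ be the right side of
(\ref{eq:info}) with $w$ drawn from $p$. It is affine in $p$ and concave in $d$,
and $p$ ranges over a compact convex set. By the minimax theorem, the right side
of (\ref{eq:exact}) equals $\min_p\sup_d\Phi(p,d)$. This is finite, because the
quadratic part of $\Phi$ is negative definite for uniform $p$. At a minimizing
$p$, the concave quadratic $\Phi(p,\cdot)$ is bounded above, and hence has a
maximizer $d$. Draw $w$ from $p$, and let the $b_i'$ be the rows of
$\G^{-1}\D_w$. The first-order conditions for $d$ are exactly (\ref{eq:unb}).
The estimator $\sum_ib_iY_i(w_i)$ has risk $E\tr(\D_w'\G^{-1}\D_w)$, which
equals $\Phi(p,d)$ by the same conditions.

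\bigskip
\noindent\textbf{A least favorable sequence of models}

\medskip\noindent
Let $F(g)$ and $F_0(g)$ be the infima of $E\|\A\|^2$ over all rules and over
simple rules. They are finite on the vector space of arrays $g$ that sum to
zero, and they vanish at $g=0$. For $g\ne0$, they equal $L^2K(g)$ and
$L^2K_0(g)$.

\begin{lemma} \label{lem:F}
The function $F$ is convex. The function $F_0$ is lower semicontinuous, and the
infimum defining it is attained.
\end{lemma}

\begin{proof}
Two rules can be given the same dimension by adding zero columns to $\A$.
Choosing between them by an independent coin averages both (\ref{eq:rule}) and
$E\|\A\|^2$, so $F$ is convex.

Now take simple rules for arrays $g_j\to g$, with $\|\A_j\|$ bounded. Along a
subsequence, $\A_j\A_j'$ converges, and $(\A_j\xi,v_j)$ converges in
distribution to a pair $(b,v)$. The vector $b$ is centered normal, with
$E\|b\|^2=\lim\|\A_j\|^2$. By uniform integrability, $E\{b\ind(v=z)\}=g(z)$. On
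a possibly enlarged space, $b$ is a fixed linear function of a standard normal
vector. This gives a simple rule for $g$, and proves both claims about $F_0$.
\end{proof}

For each $n\ge2$, partition the unit sphere in $\mathbb R^n$ into $N=N(n)\ge n$
cells of equal area and diameter at most $1/n$. Such cells exist because the
spherical angles of a uniform point are independent, and each can be cut at
sufficiently many equally spaced quantiles. Let $C_i$ be the cone over the $i$th
cell, put $x_i=E(\xi\mid\xi\in C_i)$, and let $\X$ have rows $x_i'$. Then
$\sum_ix_i=0$, and $\I-\X'\X/N$ is psd by Jensen's inequality. Since the length
and direction of $\xi$ are independent,
$(1-1/n)E\|\xi\|\le\|x_i\|\le E\|\xi\|$. Thus $\rho_n=\min_i\|x_i\|^2\sim n$.
Define
\[
\epsilon_n=n^{-1/2},\qquad \G_n=(\X\X'/N+\epsilon_n\I)^{-1},\qquad
\Q_n=\X\X'/(N^2\rho_n).
\]

\begin{lemma} \label{lem:sphere}
The sequence $\G_n$ is diffuse, and both $N\psi(\G_n)$ and $N\psi_0(\G_n)$ tend
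to one. For any assignment $w$, put $m_z=N^{-1}\sum_ix_i\ind(w_i=z)$. Then, for
any fixed $m\times n$ matrix $\A$, the array $g^*(z)=\A m_z$ satisfies
\begin{equation}
F(g^*)\le F_0(g^*)\le\|\A\|^2. \label{eq:embed}
\end{equation}
\end{lemma}

\begin{proof}
We have $\Q_n\in\mathbb Q_0$ and $\tr(\X'\G_n\X)\le Nn$. The eigenvalues of
$\G_n$ lie between $1/(1+\epsilon_n)$ and $1/\epsilon_n$. Therefore
\[
(1+\epsilon_n)^{-1}\le N\psi(\G_n)\le N\psi_0(\G_n)\le N\tr(\G_n\Q_n)
\le n/\rho_n\to1.
\]
Also $N\lambda_{\max}(\Q_n)\le1/\rho_n$ and $N\tr(\G_n\Qs)\le1/\epsilon_n$, so
$\delta_N=O(n^{-1/2})$. Finally, setting $v=w_i$ when $\xi\in C_i$ defines a
simple rule for $g^*$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

\medskip\noindent
The linear strategy that attains $R(\G)$ has risk
$\sum_{i,j}\Gamma_{ij}E(b_i'b_j)$. By Theorem \ref{thm:Q}(1), this is at least
$L^2\psi(\G)$. The upper bound follows from Theorem \ref{thm:Q}(2). For diagonal
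$\G$, assign each unit to $z$ with probability $\|g(z)\|/L$, and take
$b_i=Lg(w_i)/\{N\|g(w_i)\|\}$. The risk is $L^2\tr(\G)/N^2=L^2\psi(\G)$.

It remains to prove that $K(g)$ is sharp. The finite convex function $F$ has a
subgradient at $g$. That is, there are vectors $y(z)$ such that, for every array
$g^*$ with zero sum,
\[
F(g^*)\ge F(g)+2\sum_zy(z)'\{g^*(z)-g(z)\}.
\]
Consider $\G_n$ and any assignment $w$. Put $\A=\sum_zy(z)m_z'$ and
$g^*(z)=\A m_z$, so that $\sum_zy(z)'g^*(z)=\|\A\|^2$. Combining the last
display with (\ref{eq:embed}) gives
\[
\|\A\|^2\le2\sum_zy(z)'g(z)-F(g).
\]
Now take $d_i(z)=y(z)/N$. Then $\D_w'\X=\A$, and
\[
N\tr(\D_w'\G_n^{-1}\D_w)\le\|\A\|^2+\epsilon_n\max_z\|y(z)\|^2.
\]
By (\ref{eq:exact}), $NR(\G_n)\ge F(g)-\epsilon_n\max_z\|y(z)\|^2$. The right
side tends to $L^2K(g)$, and $N\psi(\G_n)\to1$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:hard}}

\medskip\noindent
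We use Theorem 3.1 of \citet{BGGLT}, which adapts a construction of \citet{BRS}.
For each $\epsilon>0$, it gives a polynomial-time map from 3-CNF formulas to
symmetric matrices $\bm P$, of order $N$ say, with the following properties. If
the formula is satisfiable, then ${\bm P}x=x$ for some $x\in\{-1,1\}^N$.
Otherwise, $N^{-1}\sum_i|({\bm P}y)_i|\le(\sqrt{2/\pi}+\epsilon)N^{-1/2}\|y\|$
for all $y$.

Take $\epsilon$ rational, $Z=\{-1,1\}$, $g(z)=z$ and
$\G=({\bm P}^2+\epsilon\I)^{-1}$. In the satisfiable case, let $w=\pm x$ with
equal probabilities, and let $b_i=2w_i/N$. This gives
$R(\G)\le4x'\G x/N^2\le4/N$.

In the other case, taking $y={\bm P}w$ shows that
$\|{\bm P}w\|^2\le N(\sqrt{2/\pi}+\epsilon)^2$ for all $w\in Z^N$. Hence
$w'\G^{-1}w\le N\beta$, where $\beta=(\sqrt{2/\pi}+\epsilon)^2+\epsilon$. With
$d_i(z)=2z/(N\beta)$ in (\ref{eq:exact}), we get $R(\G)\ge4/(N\beta)$. For small
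$\epsilon$ we have $1/\beta>c$, so a number in $[R(\G),cR(\G)]$ decides
satisfiability.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:cal}}

\medskip\noindent
Let $\omega_i$ be the independent seed used for unit $i$ in step (ii). For any
random vector, $V$ denotes the sum of the variances of its coordinates.

\begin{lemma} \label{lem:var}
In cases (A) and (B), let $f_i$ be a square integrable vector function of
$\xi_i$, $\omega_i$ and the matrix $\A$ used for unit $i$. Then
$V(\sum_i\sigma_if_i)\le\lambda\sum_iE\|f_i\|^2$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $f_i$ with mean zero. In case (B), the blocks are
independent, and the Cauchy--Schwarz inequality within each block gives the
result.

In case (A), the residuals $f_i-E(f_i\mid\xi_i)$ are uncorrelated with each
other and with all functions of $\xi_1,\ldots,\xi_N$. Since
$\sigma_i^2\le\lambda$, they contribute at most $\lambda$ times the sum of their
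variances. Expand $E(f_i\mid\xi_i)=\sum_{|a|\ge1}c_{ia}H_a(\xi_i)$ in
orthonormal Hermite polynomials, indexed by multi-indices $a$. Put
$r_{ij}=q_{ij}/(\sigma_i\sigma_j)$. By Mehler's formula, these terms contribute
\[
\sum_a\sum_{i,j}c_{ia}c_{ja}\,q_{ij}\,r_{ij}^{|a|-1}.
\]
The matrix $(r_{ij}^{|a|-1})$ is psd with unit diagonal. Its elementwise product
with $\lambda\I-\Q$ is psd by Schur's product theorem. The last display is
therefore at most $\lambda\sum_{i,a}c_{ia}^2$.
\end{proof}

The weights in group $z$ sum to $g(z)$ by the definition of $h(z)$. Condition on
the sets $S=\{S(z)\}$. Then $b_i\ind(w_i=z)$ has mean zero if $i$ is reassigned,
and mean $g(z)/\{N(1-\eta)\}$ otherwise. Exactly $N(1-\eta)$ units are not
reassigned, so $E\{h(z)\mid S\}=0$. Each unit is reassigned with probability
$\eta$, so the first sum in (\ref{eq:cal}) is unbiased. The second has mean
zero, because $\bar Y_S(z)$ is determined by $S$.

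Put $C^2=\kappa L^2/(1-\eta)^2$. Apply Lemma \ref{lem:var}, given $S$, to
$f_i=\A\xi_i\ind(w_i=z)/(1-\eta)$, and sum over $z$. This gives
$E\{\sum_z\|h(z)\|^2\mid S\}\le C^2N\lambda$. Hence, for any scalars $a(z)$
determined by $S$,
\begin{equation}
E\Big\|\sum_zh(z)a(z)\Big\|^2\le C^2N\lambda\,E\sum_za(z)^2. \label{eq:h}
\end{equation}
The estimator is linear in the table, and $\sqrt V$ satisfies the triangle
inequality. We may therefore treat $\alpha$, $u$ and $e$ separately. By
calibration, $\alpha$ contributes a constant.

For $u$, we have $V(\sum_ib_iu_i)=C^2u'\Q u$. Since the rows of $\Q$ sum to
zero, $\sum_zh(z)=-\sum_ib_i=0$ almost surely. We may thus apply (\ref{eq:h})
with $a(z)=\bar u_S(z)-\bar u$. By the variance formula for simple random
sampling, $E\sum_za(z)^2\le(kN/r)u'\Qs u=(k^2/\eta)u'\Qs u$. This accounts for
the first two terms of (\ref{eq:calvar}).

For $e$, write $\|e\|^2=\sum_{i,z}e_i(z)^2$. By Lemma \ref{lem:var}, the
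conditional variance of $\sum_ib_ie_i(w_i)$ given $S$ is at most
$C^2\lambda\|e\|^2$. Its conditional mean is the average of $\sum_zg(z)e_i(z)$
over a simple random sample of $N(1-\eta)$ units. The variance of this average
is at most
\[
\frac{\eta}{1-\eta}\,\frac{L^2\|e\|^2}{N(N-1)}\le C^2\lambda\|e\|^2.
\]
Here we used $\kappa\ge1$ and $\lambda\ge1/\{N(N-1)\}$, which holds because $\Q$
has trace at least $1/N$ and rank at most $N-1$. Finally, (\ref{eq:h}) with
$a(z)=\bar e_S(z)$ gives the bound $C^2\lambda\|e\|^2$ for the second sum in
(\ref{eq:cal}), since $E\sum_z\bar e_S(z)^2\le\|e\|^2/N$. As $\sqrt2+1<3$,
inequality (\ref{eq:calvar}) follows.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:unknown}}

\medskip\noindent
(1) Let all the $\alpha(z)$ equal one $N(0,s)$ variable, and average the risk
over it. This leaves $\theta=0$ and replaces $\G$ by $\G+s{\bm J}$. So
$R_0(\G)\ge L^2\psi(\G+s{\bm J})$ by Theorem \ref{thm:main}. A minimizing matrix
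$\Q_s$ satisfies $\tr(\G\Q_s)+s\tr({\bm J}\Q_s)\le\psi_0(\G)$. These matrices
are therefore bounded, and their limit points as $s\to\infty$ lie in
$\mathbb Q_0$. Hence $\psi(\G+s{\bm J})\to\psi_0(\G)$.

\medskip\noindent
(2) Use case (A), with a simple rule of cost $K_0(g)$ and the matrices in the
definition of diffuseness. Take $r=\lceil N\sqrt{\delta_N}\rceil$. Then
$\eta\to0$ and $\delta_N/\eta\to0$. The strategy is linear, so its risk can be
computed in the model $Y_i(z)=\alpha(z)+U_i$ with $U\sim N(0,\G)$, where it
equals $E_MV(\that)$. By (\ref{eq:calvar}) and Minkowski's inequality, the
square root of the risk is at most
\[
\frac{L\sqrt{K_0(g)}}{1-\eta}
\Big\{\sqrt{\tr(\G\Q)}+k\sqrt{\delta_N\psi_0(\G)/\eta}\Big\}
=\{1+o(1)\}L\sqrt{K_0(g)\psi_0(\G)}.
\]

\medskip\noindent
(3) Let $\B$ denote a matrix with rows $b_i'$. We first show that, for any $\G$,
\begin{equation}
R_0(\G)\ge\min_{w,\B}\Big\{\tr(\B'\G\B):\
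\sum_ib_i\ind(w_i=z)=g(z),\ z\in Z\Big\}. \label{eq:blue}
\end{equation}
Give the $\alpha(z)$ independent $N(0,s)$ priors. By (\ref{eq:density}), the
posterior of $\alpha$ is the same as if the realized assignment had been fixed
in advance. The total posterior variance of $\theta=\sum_zg(z)\alpha(z)$
therefore depends on the data only through $w$. It equals the mean squared error
of the best linear predictor, namely
\[
\min_{\B}\Big\{\tr(\B'\G\B)+s\sum_z\Big\|\sum_ib_i\ind(w_i=z)-g(z)\Big\|^2\Big\}.
\]
The minimum of this over $w$ is a lower bound for $R_0(\G)$. Letting
$s\to\infty$ gives (\ref{eq:blue}).

Now let $(w,\B)$ attain the minimum in (\ref{eq:blue}) for $\G_n$. Put
$\D=\G_n\B$, with rows $d_i'$, and $\A=\D'\X$. Then
$\B=\X\A'/N+\epsilon_n\D$, so
\[
NR_0(\G_n)\ge\|\A\|^2+N\epsilon_n\|\D\|^2,\qquad
g(z)=\A m_z+\epsilon_n\sum_id_i\ind(w_i=z).
\]
By part (2) and Lemma \ref{lem:sphere}, $NR_0(\G_n)$ is bounded. It follows that
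\[
\|g(z)-\A m_z\|\le\epsilon_n\sqrt N\,\|\D\|
\le\{\epsilon_nNR_0(\G_n)\}^{1/2}\to0.
\]
Now (\ref{eq:embed}) and the lower semicontinuity of $F_0$ give
$\liminf NR_0(\G_n)\ge F_0(g)=L^2K_0(g)$. Together with part (2) and
$N\psi_0(\G_n)\to1$, this proves (3).

\begin{thebibliography}{99}
\small

\bibitem[Bentler and Woodward(1980)]{BW}
Bentler, P. M. and Woodward, J. A. (1980). Inequalities among lower bounds to
reliability: with applications to test construction and factor analysis.
\emph{Psychometrika}, 45, 249--267.

\bibitem[Bhat et~al.(2020)]{Bhat}
Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020). Near-optimal A-B
testing. \emph{Management Science}, 66, 4477--4495.

\bibitem[Bhattiprolu et~al.(2018)]{BGGLT}
Bhattiprolu, V., Ghosh, M., Guruswami, V., Lee, E. and Tulsiani, M. (2018).
Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.

\bibitem[Borusyak et~al.(2026)]{BHM}
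Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in
spillover experiments. arXiv:2607.18601.

\bibitem[Bri\"et et~al.(2017)]{BRS}
Bri\"et, J., Regev, O. and Saket, R. (2017). Tight hardness of the
non-commutative Grothendieck problem. \emph{Theory of Computing}, 13(15).

\bibitem[Cassel et~al.(1976)]{CSW}
Cassel, C. M., S\"arndal, C. E. and Wretman, J. H. (1976). Some results on
generalized difference estimation and generalized regression estimation for
finite populations. \emph{Biometrika}, 63, 615--620.

\bibitem[Frieze and Jerrum(1997)]{FJ}
Frieze, A. and Jerrum, M. (1997). Improved approximation algorithms for MAX
$k$-CUT and MAX BISECTION. \emph{Algorithmica}, 18, 67--81.

\bibitem[Godambe and Joshi(1965)]{GJ}
Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in
sampling finite populations, I. \emph{Annals of Mathematical Statistics}, 36,
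1707--1722.

\bibitem[Goemans and Williamson(1995)]{GW}
Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms
for maximum cut and satisfiability problems using semidefinite programming.
\emph{Journal of the ACM}, 42, 1115--1145.

\bibitem[Guo et~al.(2025)]{GLT}
Guo, W., Liang, T. and Toulis, P. (2025). Gaussianized design optimization for
covariate balance in randomized experiments. arXiv:2502.16042.

\bibitem[Harshaw et~al.(2024)]{GSW}
Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing
covariates in randomized experiments with the Gram--Schmidt walk design.
\emph{Journal of the American Statistical Association}, 119, 2934--2946.

\bibitem[Heilman(2026)]{Heilman}
Heilman, S. (2026). On the propeller conjecture. arXiv:2610.32158.

\bibitem[Hull(2026)]{Hull}
Hull, P. (2026). Robust experimental design and estimation with bounded
potential outcomes. arXiv:2608.09812.

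\bibitem[Kallus(2018)]{Kallus}
Kallus, N. (2018). Optimal a priori balance in the design of controlled
experiments. \emph{Journal of the Royal Statistical Society, Series B}, 80,
85--112.

\bibitem[Karwa and Airoldi(2026)]{KA}
Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal
inference under network interference. arXiv:2611.08560.

\bibitem[Khot and Naor(2009)]{KN09}
Khot, S. and Naor, A. (2009). Approximate kernel clustering.
\emph{Mathematika}, 55, 129--165.

\bibitem[Khot and Naor(2013)]{KN13}
Khot, S. and Naor, A. (2013). Sharp kernel clustering algorithms and their
associated Grothendieck inequalities. \emph{Random Structures and Algorithms},
42, 269--300.

\bibitem[Kiefer and Wynn(1981)]{KW}
Kiefer, J. and Wynn, H. P. (1981). Optimum balanced block and Latin square
designs for correlated observations. \emph{Annals of Statistics}, 9, 737--757.

\bibitem[Mickey(1959)]{Mickey}
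Mickey, M. R. (1959). Some finite population unbiased ratio and regression
estimators. \emph{Journal of the American Statistical Association}, 54,
594--612.

\bibitem[Mukerjee et~al.(2016)]{MDR}
Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2016). Causal inference in
rebuilding and extending the recondite bridge between finite population sampling
and experimental design. arXiv:1606.05279.

\bibitem[Mukerjee and Sengupta(1989)]{MS}
Mukerjee, R. and Sengupta, S. (1989). Optimal estimation of finite population
total under a general correlated model. \emph{Biometrika}, 76, 789--794.

\bibitem[Mulgund(2026)]{Mulgund}
Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of
the weak simplex conjecture. arXiv:2607.14087.

\bibitem[Nesterov(1998)]{Nesterov}
Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic
optimization. \emph{Optimization Methods and Software}, 9, 141--160.

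\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026). The Gaussian propeller bound in every dimension. Preprint,
github.com/openai/math.

\bibitem[Rietz(1974)]{Rietz}
Rietz, R. E. (1974). A proof of the Grothendieck inequality. \emph{Israel
Journal of Mathematics}, 19, 271--276.

\bibitem[Sudijono et~al.(2026)]{SDT}
Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax
theory for randomized experiments. arXiv:2608.13822.

\bibitem[Thiyageswaran et~al.(2026)]{Thi}
Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L. and Fazel, M.
(2026). Optimal design under interference, homophily, and robustness trade-offs.
arXiv:2601.17145.

\end{thebibliography}
\end{document}
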